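# Exact growth rates in the penalty variable sample size method near a nondegenerate solution

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalty variable sample size method of Krklec Jerinkić and Rožnjik treats equality constraints given by expectations. Two separate adaptive rules push the sample size $N_k$ and the penalty parameter $\mu_k$ to infinity, and we ask how fast. We consider scaled gradient directions, $m\ge3$ smooth constraints whose noise has all moments and a bounded positive density, and a nondegenerate solution with a nonzero multiplier. Suppose that the points at which the penalty is raised accumulate at this solution, and that the sample size eventually increases in every iteration. We prove that then, almost surely, the whole sequence converges and $\mu_k=N_k^{1/2+2/(5m+2)+o(1)}$. The penalty bias becomes negligible compared with the sampling error, and accuracy $\tau$ costs $\tau^{-4+4/(5m+2)+o(1)}$ evaluations. The condition on the sample size is automatic if the rule for increasing it is applied in every iteration. For the unmodified method it holds with probability tending to one after a warm start with a large sample. With geometric sample growth, the points at which the penalty is raised need at least $\tau^{-4+o(1)}$ evaluations.

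**Keywords** stochastic optimization · equality constraints · variable sample size · quadratic penalty method · convergence rate · small-ball probability

## 1 Introduction

The problem studied in this paper is

$$\min_x f(x)\quad\text{subject to}\quad h(x):=E[H(x,\xi)]=0, \tag{1}$$

where $x\in\mathbb R^n$ and $H(x,\xi)\in\mathbb R^m$. The expectation is accessible only through a sample $\xi_1,\xi_2,\dots$

**Assumption 1** *The sample is i.i.d., $f$ is bounded from below, and $f$ and $H(\cdot,\xi)$ are of class $C^3$. For every ball $S$, the norm $\|H(\cdot,\xi)\|_{C^3(S)}$ has finite moments of all orders.*

Variable sample size methods choose the sample size during the run, by comparing the progress of an iteration with the sampling error [1,11]. Building on the finite-sample method of [13], Krklec Jerinkić and Rožnjik [14] applied this idea to (1). Each iteration of their method takes one line search step on

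$$\phi_N(x;\mu)=f(x)+\mu\|h_N(x)\|^2,\qquad h_N(x)=\frac1N\sum_{i=1}^NH(x,\xi_i), \tag{2}$$

and then updates $N$ and $\mu$. They showed that the rules drive both parameters to infinity. For bounded iterates and under the linear independence constraint qualification, they obtained a Karush-Kuhn-Tucker (KKT) accumulation point almost surely. In their experiments the method outperformed geometric sample growth.

The method prescribes no relation between $N$ and $\mu$. Yet its accuracy depends on this relation, because the penalty bias is of order $1/\mu$ and the sampling error is of order $N^{-1/2}$. Which relation do the two rules produce? Our answer is

$$\mu_k=N_k^{1/2+\delta+o(1)},\qquad \delta:=\frac{2}{5m+2}. \tag{3}$$

We prove (3) for scaled gradient directions, $m\ge3$, noise with a bounded positive density, and a nondegenerate solution with a nonzero multiplier. It holds on almost every run that approaches the solution and eventually increases the sample size in every iteration (Theorem 1). For the unmodified method we verify these two properties after a warm start (Theorem 2), but not after an arbitrary start.

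The following heuristic explains the exponent. Let $\mu=D\sqrt N$ with $D$ large. The infeasibility is of order $1/\mu$, and this makes the method add about $D$ samples per iteration. These samples move the gradient by about $\mu\sqrt D/N$ in each of $m$ directions. The penalty is raised only when the gradient is of order $1/\mu$, which is $D^{5/2}$ times smaller. An increase is therefore a rare event, of probability about $D^{-5m/2}$. Doubling $N$ takes $N/D$ iterations, so $\mu$ keeps pace with $N$ when $D^{1+5m/2}\approx N$. This is (3).

As far as we know, no rate was available for the method of [14]. The later penalty method [12], for finite sums with deterministic constraints, is also analysed through almost sure convergence. Rates under prescribed sample growth are studied in [16]. Random adaptive parameters are controlled from one side in [6,10], in order to bound complexity from above. Upper bounds are also known for deterministic quadratic penalties [9] and for other methods with expectation constraints [3,4,5]. Some of the bounds surveyed in [5] are smaller than the cost found here, and we do not claim that the method is optimal. What is new is a pair of matching upper and lower bounds, with an exponent that is set by rare events and depends on the number of constraints.

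Section 2 recalls the algorithm and Section 3 proves the rates. Section 4 treats the geometric schedule, and Section 5 lists what remains open.

## 2 The Algorithm

We restate Algorithms 1 and 2 of [14]. The two parameter updates do not use each other's output, so we list the penalty update first. Let $g_k=\nabla_x\phi_{N_k}(x_k;\mu_k)$.

**Algorithm 1**

**Step 0** Choose $N_0\ge2$, $x_0$, $\mu_0>0$, $\beta,\eta\in(0,1)$ and $\rho>1$. Repeat Steps 1–4 for $k=0,1,\dots$

**Step 1** If $g_k=0$ and $h_{N_k}(x_k)=0$, keep $x_k$ and $\mu_k$, put $N_{k+1}=N_k+1$ and skip the other steps.

**Step 2** Choose a descent direction $d_k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$\phi_{N_k}(x_k+\alpha d_k;\mu_k)\le\phi_{N_k}(x_k;\mu_k)+\eta\alpha g_k^Td_k .$$
Put $x_{k+1}=x_k+\alpha_kd_k$ and $dm_k=-\alpha_kg_k^Td_k$.

**Step 3** Put $\mu_{k+1}=\rho\mu_k$ if
$$dm_k\le\alpha_k/\mu_k^2, \tag{4}$$
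and $\mu_{k+1}=\mu_k$ otherwise.

**Step 4** If $dm_k<e(x_k;N_k)$, let $N_{k+1}$ be the smallest $N>N_k$ that violates at least one of
$$dm_k<\frac{N_k}{N}\,e(x_k;N),\qquad \|h_N(x_k)\|<\frac{N_k}{N(N-N_k)}\,e(x_k;N). \tag{5}$$
Otherwise choose $N_{k+1}\le N_k$ as in [14, Algorithm 2].

The details of the last case are not needed. The *monotone method* is the variant that uses rule (5) whether or not $dm_k<e(x_k;N_k)$. Our statements cover both variants unless one is named. The points $x_k$ at which (4) holds are called *outer iterates*. They form the sequence $\{z_t\}$ of [14].

**Assumption 2** *The directions are $d_k=-s_kg_k$, where $s_k\in[s_{\min},s_{\max}]\subset(0,\infty)$ is determined by the samples drawn so far. For a fixed $z>0$,*
$$e(x;N)=\frac{z\,\hat\sigma_N(x)}{\sqrt N},\qquad \hat\sigma_N^2(x)=\frac1{N-1}\sum_{i=1}^N\|H(x,\xi_i)-h_N(x)\|^2 .$$

This covers steepest descent and the safeguarded spectral gradient. With $z=1.96$, $e$ is the error measure used in the experiments of [14]. Adding $1/N$ to it, as suggested there, changes nothing below. Test (4) now reads $s_k\|g_k\|^2\le\mu_k^{-2}$.

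We write $a_k=\alpha_ks_k$ and $\Delta_k=N_{k+1}-N_k$. The cost $FEV_k$ is the number of evaluations of $H(\cdot,\xi_i)$ and $\nabla H(\cdot,\xi_i)$ in iterations $0,\dots,k$, with running sums kept in Step 4. The point $x_0$ may depend on the first $N_0$ samples.

Let $\bar N_k=\max_{l\le k}N_l$, and let $\mathcal F_k$ be the information in the first $\bar N_k$ samples. Samples are drawn one at a time, so given $\mathcal F_k$ the remaining ones are i.i.d. Iteration $k$ is *advancing* if $N_{k+1}>N_k=\bar N_k$. This property, $x_{k+1}$ and $\mu_{k+1}$ are all $\mathcal F_k$-measurable.

## 3 Convergence analysis

We need two assumptions at the solution.

**Assumption 3** *The point $x^*$ is a global solution of (1), and $J=\nabla h(x^*)$ has full rank $m\ge3$. The multiplier defined by $\nabla f(x^*)+J^T\lambda^*=0$ is nonzero. The matrix $W=\nabla^2(f+\lambda^{*T}h)(x^*)$ is positive definite on $\ker J$.*

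**Assumption 4** *For $x$ in a closed ball $B$ centred at $x^*$, the vector $H(x,\xi)$ has a density. Uniformly in $x\in B$, this density is bounded from above, and it is bounded away from zero on each bounded set.*

For example, one may take linear constraints with nondegenerate Gaussian coefficients and a full-rank mean, together with a strongly convex quadratic $f$ whose unconstrained minimizer is infeasible. Assumptions 1–4 are in force throughout this section. The relevant properties of $\delta$ are
$$\delta(1+5m/2)=1,\qquad \delta\le 2/17<1/8 .$$

Fix $0<\kappa\le\min\{\delta/2,10^{-3}\}$ and $0<\epsilon\le\kappa/10$, and put $\omega_N=N^{\epsilon-1/2}$. Positive constants $c,C$, and those implicit in $O(\cdot)$, are deterministic and independent of $N_0,x_0,\mu_0$. We fix a large integer $M_0$. A statement holds *with high probability* (w.h.p.) if it fails with probability $O(M_0^{-c})$.

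We take $B$ small, so that its radius is at most 1, $\nabla h$ has full rank on $B$ and $\nabla f\ne0$ on $B$. Step 1 is then never activated in $B$. Let $S$ be the ball about $x^*$ of radius $1+s_{\max}(1+\rho\|J\|\|\lambda^*\|)$, and put
$$\Sigma_{N,N'}(x)=\sum_{i=N+1}^{N'}\big(H(x,\xi_i)-h(x)\big),\qquad \sigma=z\sqrt{\operatorname{tr}\operatorname{Cov}H(x^*,\xi)} .$$

We begin with the required properties of the sample.

**Lemma 1** *(a) For $x\in B$ and $j\ge1$, the density of $\Sigma_{N,N+j}(x)$ is at most $Cj^{-m/2}$. For each fixed $K$, it is at least $cj^{-m/2}$ on the ball of radius $K\sqrt j$ about the origin, where $c$ depends on $K$.*

*(b) W.h.p., for all $N'\ge M_0$, $0\le N<N'$ and $x\in B$,*
$$\|\Sigma_{N,N'}\|_{C^2(S)}\le (N'-N)^{1/2}(N')^{\epsilon}, \tag{6}$$
$$|\sqrt{N'}\,e(x;N')-\sigma|\le C(\|x-x^*\|+\omega_{N'}). \tag{7}$$

*Proof* (a) We use the local limit theorem of Bobkov and Götze [2, Theorem 1.1]. Let $X_i\in\mathbb R^m$ be i.i.d. and centred, with identity covariance and density at most $L$. Then the density of $j^{-1/2}(X_1+\dots+X_j)$ differs uniformly from the standard normal density by at most $C^mL^2E\|X_1\|^3/\sqrt j$.

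The covariances of $H(x,\xi)$, $x\in B$, are uniformly bounded and uniformly positive definite. After standardization, the theorem gives the upper bound for all $j$ and the lower bound for large $j$. For the finitely many other $j$, the lower bound follows from Assumption 4 by convolution.

(b) For $p>n$, the Sobolev embedding $W^{3,p}(S)\subset C^2(S)$ and the Marcinkiewicz–Zygmund inequality give $E\|\Sigma_{N,N'}\|^p_{C^2(S)}\le C(N'-N)^{p/2}$. Thus (6) fails for a given pair with probability at most $C(N')^{-p\epsilon}$. Take $p\ge3/\epsilon$ and sum over the pairs.

The same argument applies to $\|H\|^2$. Hence $\hat\sigma_N^2(x)=\operatorname{tr}\operatorname{Cov}H(x,\xi)+O(\omega_N)$ w.h.p. The trace is positive and Lipschitz on $B$, which gives (7). □

From now on, pathwise arguments assume (6), (7) and $N\ge M_0$. Probabilities are always computed without conditioning on these inequalities. Since
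$$h_{N+j}-h_N=\frac{\Sigma_{N,N+j}-j(h_N-h)}{N+j},$$
inequality (6) yields
$$\|h_N-h\|_{C^2(S)}\le\omega_N,\qquad \|h_{N+j}-h_N\|_{C^2(S)}\le2\sqrt j\,N^{\epsilon-1}. \tag{8}$$

As is usual for quadratic penalties [15, Chapter 17], we separate the tangential and normal directions. Let $\lambda_N(x)=-(\nabla h_N(x)^T)^+\nabla f(x)$ be the least-squares multiplier, and define
$$t_N(x)=\nabla f(x)+\nabla h_N(x)^T\lambda_N(x),\qquad r_N(x)=2\mu h_N(x)-\lambda_N(x).$$
Then
$$\nabla_x\phi_N(x;\mu)=t_N(x)+\nabla h_N(x)^Tr_N(x) \tag{9}$$
is an orthogonal decomposition. On $B$, the norm of the gradient is comparable to $\|t_N\|+\|r_N\|$. We write $t_k,r_k$ for the values at $(x_k,N_k,\mu_k)$.

By (8), $\lambda_{N+j}-\lambda_N=O(\sqrt jN^{\epsilon-1})$ on $B$. So, for fixed $\mu$ and $x\in B$, the effect of $j$ new samples is
$$\begin{aligned} r_{N+j}(x)&=\frac{2\mu}{N+j}\big(\Sigma_{N,N+j}(x)-\zeta_{N,j}(x)\big)+O(\sqrt j\,N^{\epsilon-1}),\\ \zeta_{N,j}(x)&:=j\big(h_N(x)-h(x)\big)-\frac{N+j}{2\mu}\,r_N(x).\end{aligned} \tag{10}$$
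The centre $\zeta_{N,j}$ does not involve the new samples. We can now prove two rough bounds.

**Lemma 2** *W.h.p. the following statements hold for all $k$.*

*(a) If $x_k\in B$ and $\bar N_k\ge M_0$, then $\bar N_{k+1}\le\bar N_k+\bar N_k^{1/3+\epsilon}$.*

*(b) If iteration $k-1$ is advancing, $N_k>M_0$ and $x_k\in B$ is an outer iterate, then $\rho\mu_k\le N_k^{0.68}$.*

*Proof* (a) Fix $R\ge M_0$ and let $k$ be the iteration in which $\xi_{R+1}$ is drawn. Then $x_k$ is determined by $\xi_1,\dots,\xi_R$. Put $p=\lceil2/\epsilon\rceil$ and $j=\lfloor R^{1/3+\epsilon}/p\rfloor$.

If (a) fails with $\bar N_k=R$, then the second inequality in (5) holds at $N=R+j,\dots,R+pj$. By (7), $\|Nh_N(x_k)\|\le C\sqrt R/j$ at these $p$ indices. By Lemma 1(a), each of these events has probability at most $C(\sqrt R/j^{3/2})^m\le CR^{-3\epsilon/2}$, conditionally on the samples up to $N-j$. Their joint probability is $O(R^{-3})$, and we sum over $R$.

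(b) Fix $N>M_0$ and let $k-1$ be the iteration in which $\xi_N$ is drawn. Then $x_k$ and $\mu_k$ are determined by $\xi_1,\dots,\xi_{N-1}$. Suppose that (b) fails with $N_k=N$. Test (4) gives $\|r_k\|\le C/\mu_k$. By (10), $\Sigma_{N-1,N}(x_k)$ then lies within
$$C(N/\mu_k^2+N^\epsilon/\mu_k)\le CN^{-0.36}$$
of $\zeta_{N-1,1}(x_k)$. This has probability at most $CN^{-0.36m}\le CN^{-1.08}$, and we sum over $N$. □

We also assume the conclusions of Lemma 2 in all later pathwise arguments.

Next we linearize at the solution. Let $\Pi$ be the orthogonal projector onto $\ker J$. By Assumption 3, $u\mapsto(\Pi Wu,Ju)$ is a bijection from $\mathbb R^n$ onto $\ker J\times\mathbb R^m$. Define $y_N$ and $\bar y$ by
$$\Pi\big(Wy_N+(\nabla h_N(x^*)-J)^T\lambda^*\big)=0,\quad Jy_N=-h_N(x^*),\qquad \Pi W\bar y=0,\quad J\bar y=\lambda^*/2 . \tag{11}$$
The vector $y_N$ is the classical first-order error of the exact sample average solution [17, Chapter 5], and $\bar y/\mu$ is the first-order penalty bias. By (8), $\|y_N\|\le C\omega_N$ and $\|y_{N+j}-y_N\|\le C\sqrt jN^{\epsilon-1}$.

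For $x\in B$, put $\nu=\|x-x^*\|+\omega_N$ and $u=x-x^*-y_N-\bar y/\mu$. Then $\lambda_N(x)=\lambda^*+O(\nu)$ and $t_N(x)=O(\nu)$. Moreover, $t_N(x)$ is the projection of $\nabla f(x)+\nabla h_N(x)^T\lambda^*$ onto $\ker\nabla h_N(x)$, and this projector is $\Pi+O(\nu)$. Taylor expansion gives
$$t_N(x)=\Pi Wu+O(\nu^2),\qquad \frac{r_N(x)}{2\mu}=Ju+O(\nu^2+\nu/\mu). \tag{12}$$

At an outer iterate $x_k\in B$ with $\mu_k\ge1$, (12) implies $\|u\|\le C(1/\mu_k+\nu^2)$. Since $B$ is small, it follows that $\nu\le C(1/\mu_k+\omega_{N_k})$, and hence
$$\|x_k-x^*-y_{N_k}\|\le C(1/\mu_k+\omega_{N_k}^2). \tag{13}$$

The next lemma describes one line search. The accepted step may be much longer than $1/\mu$, so there are two cases.

**Lemma 3** *Let $g,t,r$ be the quantities in (9) at $(x,N,\mu)$. Suppose that $\mu$ is sufficiently large, $\nu\le\mu^{-1/2}$ and $\|r\|\le\rho\|\lambda^*\|$. Let $x^+=x-ag$ be produced by Step 2, and put $r^+=r_N(x^+)$ and $p=\Pi g$. Then*
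$$a\ge c/\mu,\qquad a\,p^TWp\le(2-\eta)\|p\|^2 . \tag{14}$$
*Moreover, with a constant $q\in(0,1)$:*

*(i) if $\|t\|^2<\frac\eta2\|g\|^2$, then $a\le C/\mu$ and $\|r^+\|\le q\|r\|$;*

*(ii) otherwise $\|g\|\le C\|t\|$ and $\|r^+\|\le C\sqrt\mu\,\|t\|$.*

*Proof* We may assume $g\neq0$. All $o(1)$ terms are uniform as $\mu\to\infty$.

The trial points lie in $S$, and $\phi_N(x;\mu)=f(x^*)+o(1)$. Any point of $S$ with a smaller value of $\phi_N$ has $h=o(1)$. By compactness and the global optimality of $x^*$, it also has $f\ge f(x^*)-o(1)$. The accepted decrease is therefore $o(1)$. Thus $a\|g\|^2=o(1)$, and $a\|g\|=o(1)$ because $a\le s_{\max}$.

Put $\hat\lambda=2\mu h_N(x)=\lambda^*+r+o(1)$. For $0<b\le a/\beta$, expansion of the square gives
$$\phi_N(x-bg;\mu)-\phi_N(x;\mu)=-b\|g\|^2+\tfrac12b^2g^T\tilde Wg+\mu b^2\|\tilde Jg\|^2 .$$
Here $\tilde J=J+o(1)$ is the mean of $\nabla h_N$ on the segment. The matrix $\tilde W=W+O(\|r\|)+o(1)$ is the Hessian of $f+\hat\lambda^Th_N$ at a point of the segment. The line search condition at $b$ is thus equivalent to
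$$b\,\big(g^T\tilde Wg+2\mu\|\tilde Jg\|^2\big)\le2(1-\eta)\|g\|^2 . \tag{15}$$
Either $a\ge s_{\min}$ or (15) fails at $b=a/\beta$. In both cases $a\ge c/\mu$. From now on $b=a$. Then $\mu a\|\tilde Jg\|^2\le C\|g\|^2$ and
$$r^+=r-2\mu a\tilde Jg+O(a\|g\|).$$
In case (ii), these two relations give $\|r^+\|\le C\sqrt\mu\|g\|\le C\sqrt\mu\|t\|$.

In case (i), (9) gives $\|\tilde Jg\|\ge c\|g\|$, so $a\le C/\mu$. By (15) and (9),
$$\mu a\|\tilde Jg\|^2\le(1-\eta+o(1))\|g\|^2,\qquad r^T\tilde Jg=\|g\|^2-\|t\|^2+o(\|g\|^2).$$
Therefore
$$\|r-2\mu a\tilde Jg\|^2\le\|r\|^2-4\mu a\big(\eta/2-o(1)\big)\|g\|^2\le(1-c)\|r\|^2 .$$
Since $a\|g\|=O(\|r\|/\mu)$, statement (i) follows.

The second inequality in (14) is trivial if $a\|W\|\le1$. Otherwise case (ii) applies, so $r=o(1)$. Also $\|\tilde Jg\|=O(\mu^{-1/2}\|g\|)$, so $g=p+o(\|g\|)$. Now (15) gives $ap^TWp\le(2-2\eta+o(1))\|p\|^2$. □

In both cases of the lemma,
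$$a\|g\|\le C(\|r\|/\mu+\|t\|),\qquad a\|g\|^2\le C(\|r\|^2/\mu+\|t\|^2). \tag{16}$$

We now follow the method between two increases of the penalty. A *phase* consists of the iterations after an outer iterate $x_{k_0}$, up to and including the next outer iterate if there is one. Its penalty parameter is $\mu=\rho\mu_{k_0}$. Let $\bar\mu$ be a large constant.

- An iteration $k$ of the phase is *regular* if $x_{k_0}\in B$, $N_{k_0}\ge M_0$, $\bar\mu\le\mu\le N_{k_0}^{0.68}$, and iterations $k_0,\dots,k$ are all advancing.
- A regular iteration $k$ is *settled* if $\|r_l\|\le\mu^{-1/5}$ for some $l$ with $k_0<l\le k$.

Both properties are $\mathcal F_k$-measurable. Put $u_k=x_k-x^*-y_{N_k}-\bar y/\mu_k$.

**Lemma 4** *Consider a phase with parameter $\mu$.*

*(a) Its regular iterations satisfy $\|x_k-x^*\|\le\mu^{-0.7}$, $x_{k+1}\in B$, $a_k\ge c/\mu$ and $dm_k\le C/\mu$.*

*(b) At most $C\ln\mu$ of them are not settled. These, and the first settled one, satisfy $\|u_k\|\le C\ln\mu/\mu$.*

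*(c) If $l\le k$ are settled, then $\|r_k\|\le C\mu^{-1/5}$, $dm_k\le C\mu^{-1.4}$ and*
$$\|u_k\|+\|t_k\|\le C\Big(\exp\big(-c\tfrac{k-l}{\mu}\big)\|u_l\|+\sqrt{N_k-N_l}\,N_l^{\epsilon-1}+\mu^{-1/5}\big(\omega_{N_l}+\tfrac1\mu\big)\Big). \tag{17}$$

*Proof* For $N\ge N_{k_0}\ge\mu^{1/0.68}$ we have $\omega_N\le\mu^{-0.73}$. While the iterates remain in $B$, Lemma 2(a) and (8) bound the effect of a sample update:
$$\|r_{j+1}-r_{N_j}(x_{j+1})\|+\mu\|y_{N_{j+1}}-y_{N_j}\|\le C\mu N_j^{-0.833}\le\mu^{-0.22}. \tag{18}$$

At iteration $k_0$, (13) holds and $\|g_{k_0}\|\le C/\mu$. By Lemma 3, the step has length $O(1/\mu)$ and leaves $r^+=O(\mu^{-1/2})$ for the old penalty parameter. After both updates,
$$r_{k_0+1}=(\rho-1)\lambda^*+o(1),\qquad \|u_{k_0+1}\|\le C/\mu .$$

We claim that, up to and including the first settled iteration $k_1$,
$$\|r_j\|\le\rho\|\lambda^*\|\Big(\frac{1+q}2\Big)^{j-k_0-1},\qquad \|u_j\|\le C\,\frac{j-k_0}{\mu}.$$
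Suppose that this holds at an unsettled $j$. Since $\|r_j\|>\mu^{-1/5}$, we have $j-k_0\le C\ln\mu$. Hence $\|x_j-x^*\|$ and $\|t_j\|$ are $O(\mu^{-0.73})$, and case (i) of Lemma 3 applies. Together with (18), it gives the claim for $j+1$. This proves (b). By (14) and (16), it also proves (a) up to $k_1$.

We continue by induction. Let $k\ge k_1$ and suppose that $\|x_j-x^*\|\le\mu^{-0.7}$ for $k_1\le j<k$. Then $\|t_j\|\le C\mu^{-0.7}$, so Lemma 3 and (18) give
$$\|r_{j+1}\|\le q\|r_j\|+C\mu^{-1/5}.$$
Thus $\|r_j\|\le C\mu^{-1/5}$ for $k_1\le j\le k$. By (16), also $\nu_j:=\|x_j-x^*\|+\omega_{N_j}\le C\mu^{-0.7}$ for these $j$.

Fix $l\in[k_1,k]$. For $l\le j\le k$, put $w_j=x_j-x^*-y_{N_l}-\bar y/\mu$ and $v_j=\Pi w_j$, and let
$$\Omega=\max_{l\le j\le k}\|y_{N_j}-y_{N_l}\|+\mu^{-1/5}(\omega_{N_l}+1/\mu).$$
We have $\nu_j\le\|w_j\|+C(\omega_{N_l}+1/\mu)$. Hence each of $\nu_j^2$, $\nu_j/\mu$, $\nu_j\|r_j\|$ and $\|r_j\|/\mu$ is $O(\Omega+\mu^{-1/5}\|w_j\|)$. The second relation in (12) gives
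$$\|w_j-v_j\|\le C(\Omega+\mu^{-1/5}\|v_j\|).$$
By (9), $p_j:=\Pi g_j=\Pi t_j+O(\nu_j\|r_j\|)$. The first relation in (12) now shows that both $t_j$ and $p_j$ equal $\Pi Wv_j+O(\Omega+\mu^{-1/5}\|v_j\|)$.

The quantity $V_j=v_j^TWv_j$ is comparable to $\|v_j\|^2$, and $v_{j+1}=v_j-a_jp_j$. By (14) and Young's inequality,
$$V_{j+1}\le V_j-\eta a_j\|p_j\|^2+2a_j\|p_j\|\,\|p_j-\Pi Wv_j\|\le(1-ca_j)V_j+Ca_j\Omega^2,$$
where we may take $cs_{\max}\le1$. Iterating and using $a_j\ge c/\mu$, we obtain
$$\|w_k\|+\|t_k\|\le C\big(\exp(-c(k-l)/\mu)\|u_l\|+\Omega\big).$$
With $l=k_1$, this gives $\|x_k-x^*\|\le C\mu^{-0.73}\le\mu^{-0.7}$ and closes the induction. For general $l$, it gives (17). The other claims follow from (14) and (16). □

At a settled iteration, the number of new samples is almost determined in advance. Put
$$\psi_k=\frac{2\sigma\mu_k}{\|\lambda^*\|\sqrt{N_k}} .$$

**Lemma 5** *At a settled iteration, $\Delta_k\le\lceil(1+C\mu_k^{-1/5})\psi_k\rceil$. If in addition $\mu_k\ge N_k^{2/5}$, then $\Delta_k\ge\lceil(1-C\mu_k^{-1/5})\psi_k\rceil$.*

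*Proof* Let $1\le j\le\Delta_k$, and recall that $\Delta_k\le N_k^{1/3+\epsilon}$. By Lemma 4, (7) and (8),
$$2\mu_kh_{N_k+j}(x_k)=\lambda^*+O(\mu_k^{-1/5}),\qquad \frac{N_k}{N_k+j}\,e(x_k;N_k+j)=\frac{\sigma}{\sqrt{N_k}}\big(1+O(\mu_k^{-1/5})\big).$$
So the second inequality in (5) takes the form $j<(1+O(\mu_k^{-1/5}))\psi_k$. It holds for $j<\Delta_k$, which gives the upper bound.

If $\mu_k\ge N_k^{2/5}$, then $dm_k\le CN_k^{-0.56}$ and the first inequality in (5) holds. The second must then fail at $j=\Delta_k$, which gives the lower bound. □

The next two lemmas identify the exponent. For $M=2^iM_0$ with $i\ge1$, the *block* $M$ is the set of iterations with $M\le N_k<2M$. We write $\zeta_k(j)=\zeta_{N_k,j}(x_{k+1})$, formed with the parameter $\mu_{k+1}$. This vector is $\mathcal F_k$-measurable.

**Lemma 6** *W.h.p. the following holds for all blocks. If $k$ is a regular iteration of block $M$ and $x_{k+1}$ is an outer iterate, then $\mu_{k+1}\le M^{1/2+\delta+\kappa}$.*

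*Proof* Put $D=M^{\delta+\kappa}$ and $D_k=\mu_{k+1}/\sqrt M$. Consider the regular iterations of the block with $D_k>D$ and $x_{k+1}\in B$. For them, $\sqrt{\Delta_k}N_k^{\epsilon-1}\le1/\mu_{k+1}$. By (10), $x_{k+1}$ can be an outer iterate only if the event
$$A_{k,j}=\big\{\|\Sigma_{N_k,N_k+j}(x_{k+1})-\zeta_k(j)\|\le CD_k^{-2}\big\}$$
occurs for $j=\Delta_k$. By Lemma 1(a), $P(A_{k,j}\mid\mathcal F_k)\le CD_k^{-2m}j^{-m/2}$.

First let $k$ be settled, with $\mu_{k+1}=\mu_k$. Lemma 5 confines $\Delta_k$ to an $\mathcal F_k$-measurable set of at most $C(1+D_k^{4/5}M^{-1/10})$ integers, all at least $cD_k$. The union of the corresponding events has conditional probability at most
$$C(1+D_k^{4/5}M^{-1/10})D_k^{-5m/2}\le CD^{-5m/2},$$
because the left side decreases in $D_k$ and $\delta+\kappa<1/8$. There are at most $CM/D$ such iterations.

By Lemma 4(b), there are at most $C\ln^2M$ other iterations, since only $C\ln M$ values of the penalty parameter are involved. For these we take the union over all $j\ge1$. As $m\ge3$, its conditional probability is at most $CD^{-2m}$.

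Apply the union bound to the first $CM/D$ iterations of the first kind and the first $C\ln^2M$ of the second. The total probability is at most
$$CMD^{-1-5m/2}+CD^{-2m}\ln^2M\le CM^{-\kappa}.$$
Summation over the blocks completes the proof. □

We call block $M$ *complete* if $[M,2M)$ is covered by the intervals $[N_k,N_{k+1})$ of consecutive regular iterations.

**Lemma 7** *W.h.p., every complete block $M$ contains a regular iteration with $\mu_k>M^{1/2+\delta-\kappa}$.*

*Proof* Suppose that a complete block $M$ contains no such iteration. Its regular iterations belong to at most $C\ln M$ phases. By Lemmas 2(a) and 4(b), the settled iterations of one phase add at least $cM/\ln M$ samples within the block. Let $\mu$ be the parameter of this phase, and put
$$D=\max\{1,\mu/\sqrt M\}\le M^{\delta-\kappa}.$$
By Lemma 5, these iterations have $\Delta_k\le C_1D$ for a constant $C_1$.

Remove the first $T=\lceil\mu\ln^2M\rceil\le M^{0.62}$ of them and the last two. The remaining set $I$ consists of consecutive iterations, and
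$$|I|\ge \frac{cM}{D\ln M}\ge M^{0.88}. \tag{19}$$

For $k\in I\cup(I+1)$, inequality (17) with $l=k-T$ gives
$$\mu\|t_k\|\le C\big(\mu\exp(-c\ln^2M)+M^{2\delta-1/4+\epsilon}\ln M+M^{4\delta/5-1/10+\epsilon}+\bar\mu^{-1/5}\big).$$
Here $2\delta-1/4\le-1/68$ and $4\delta/5-1/10\le-1/170$. So the right side is arbitrarily small if $M_0$ and $\bar\mu$ are large. On the other hand, (4) fails at these iterations, so $\mu\|g_k\|>s_{\max}^{-1/2}$. Thus case (i) of Lemma 3 applies and, for a constant $c_1>0$,
$$\|r_{N_k}(x_{k+1})\|\le q\|r_k\|,\qquad \|r_{k+1}\|\ge c_1/\mu\qquad(k\in I). \tag{20}$$

If $\mu\le(2M)^{2/5}$, then by (18) each sample update changes $r$ by at most $C\mu M^{-0.833}=o(1/\mu)$. The contraction in (20) then brings $\|r_k\|$ below $c_1/\mu$ within $C\ln M$ iterations, a contradiction. Hence $\mu>(2M)^{2/5}$, and Lemma 5 gives $\Delta_k\ge cD$ on $I$.

Next we show that $\zeta_k$ is typically of order $\sqrt D$. For every advancing iteration of the block with $x_{k+1}\in B$, put
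$$\hat D_k=\max\{1,\mu_k/\sqrt M\},\qquad Y_k=\hat D_k^{-1/2}\|\Sigma_{N_k,N_{k+1}}(x_{k+1})\|\,\mathbf 1\{\Delta_k\le C_1\hat D_k\}.$$
Put $Y_k=0$ for all other $k$. Doob's inequality gives $E[Y_k^2\mid\mathcal F_k]\le C$, and at most $M$ iterations contribute. By Doob's inequality again, outside an event of probability $CM^{-1/2}$, all partial sums of $Y_k-E[Y_k\mid\mathcal F_k]$ are at most $M^{3/4}$ in absolute value. In that case $\sum_{k\in I}Y_k\le C|I|$, by (19).

By (8), (10) and (20),
$$\|r_{k+1}\|\le q\|r_k\|+C\,\frac{\mu\sqrt D}{M}(1+Y_k)\qquad(k\in I).$$
Sum over $I$ and use $|I|\mu/M\ge1$ to absorb the initial term. The mean of $\|r_k\|$ over $I$ is then at most $C\mu\sqrt D/M$. Put $j_k=\lceil\psi_k\rceil$, which is comparable to $D$. By the definition of $\zeta$ and (20), at least half of the iterations in $I$ satisfy
$$\|\zeta_k(j_k)\|\le K\sqrt{j_k} \tag{21}$$
for a constant $K$.

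We must also avoid a dependence of $\Delta_k$ on the new samples. Since $\psi_k\mu^{-1/5}\le CM^{-1/170}$, Lemma 5 gives $\Delta_k=j_k$ for those $k\in I$ with
$$\operatorname{dist}\big(\psi_k,\{1,2,\dots\}\big)\ge M^{-1/200}. \tag{22}$$
If (22) fails somewhere in $I$, then $\mu/\sqrt M$ is comparable to $D$. As a function of $N_k\in[M,2M]$, $\psi_k$ is then at most $CD$ and decreases with slope at least $cD/M$. So (22) fails only on at most $CD$ intervals, each of length at most $CM^{0.995}/D$. They contain at most $CD+CM^{0.995}/D=o(|I|)$ iterations of $I$.

Call an advancing iteration of the block a *trial* if $x_{k+1}\in B$, $\mu_k\le M^{1/2+\delta}$, and (21) and (22) hold with $j_k=\lceil\psi_k\rceil$. This property is $\mathcal F_k$-measurable. Say that the trial *fails* if $\Delta_k=j_k$ and
$$\|\Sigma_{N_k,N_k+j_k}(x_{k+1})-\zeta_k(j_k)\|>\tfrac14c_1M^{-2\delta}.$$
Failure is $\mathcal F_{k+1}$-measurable. By Lemma 1(a), (21) and $j_k\le CM^\delta$, the conditional probability that a trial does not fail is at least
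$$cM^{-2m\delta}j_k^{-m/2}\ge cM^{-5m\delta/2}=cM^{\delta-1}.$$

The set $I$ contains at least $|I|/3\ge cM^{1-\delta+\kappa}/\ln M$ trials. All of them fail. Otherwise (10) and $\mu^2\le M^{1+2\delta}$ would give $\|r_{k+1}\|\le(c_1/2+o(1))/\mu$, contrary to (20).

The block has at most $M$ trials. The probability that so many consecutive trials fail is therefore at most $M\exp(-cM^\kappa/\ln M)$. We add the exceptional probability $CM^{-1/2}$ and sum over the blocks. □

We can now state the main result.

**Theorem 1** *Suppose that Assumptions 1–4 hold. Consider the event that $x^*$ is an accumulation point of the outer iterates and $N_{k+1}>N_k$ for all large $k$. The second condition is automatic for the monotone method. Almost surely on this event, $x_k\to x^*$ and, with $\delta=2/(5m+2)$,*
$$\mu_k=N_k^{1/2+\delta+o(1)},\qquad N_k=k^{1+\frac2{5m}+o(1)}, \tag{23}$$
$$\|x_k-x^*-y_{N_k}\|\le N_k^{-1/2-\delta+o(1)},\qquad \|x_k-x^*\|=N_k^{-1/2+o(1)}, \tag{24}$$
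$$FEV_k=\|x_k-x^*\|^{-4+\frac4{5m+2}+o(1)} . \tag{25}$$

*Proof* Work on the stated event, outside the exceptional events of the lemmas. All late iterations are advancing, and $\mu_k\to\infty$. By Lemma 2(b), a sufficiently late outer iterate in $B$ starts a phase of regular iterations. By Lemmas 4(a) and 2(b), so does the next one. Hence all late iterations are regular, and $x_k\to x^*$ by Lemma 4(a).

Apply Lemma 7 to the block with $2M\le N_k<4M$, and Lemma 6 to the last increase of the penalty before iteration $k$. For large $k$, this gives
$$(N_k/4)^{1/2+\delta-\kappa}\le\mu_k\le\rho N_k^{1/2+\delta+\kappa}.$$
Letting $M_0\to\infty$ and then $\kappa\to0$ proves the first relation in (23) almost surely.

By Lemma 5, the settled iterations of a late block $M$ have $\Delta_k=M^{\delta+o(1)}$. The others are $O(\ln^2M)$ in number and add $o(M)$ samples. So the block has $M^{1-\delta+o(1)}$ iterations. Therefore $k=N_k^{1-\delta+o(1)}$, which is the second relation in (23). Since $a_k\ge c/\mu_k$, each line search uses $O(\ln\mu_k)$ trial points. Thus
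$$FEV_k=N_k^{2-\delta+o(1)} . \tag{26}$$

For unsettled $k$, the first relation in (24) follows from Lemma 4(b). For settled $k$, use (17) with $l=\max\{k_1,k-\lceil\mu_k\ln^2\mu_k\rceil\}$, where $k_1$ is the first settled iteration of the phase. Then $N_k-N_l\le N_k^{1/2+2\delta+o(1)}=o(N_k)$. The first term in (17) is $O(\ln\mu_k/\mu_k)$. The other two are $o(1/\mu_k)$, by the exponent bounds used in Lemma 7. This proves the first relation in (24).

For the second relation, we need a lower bound on $\|y_N\|\ge c\|\Sigma_{0,N}(x^*)\|/N$. We use the classical escape argument for random walks, going back to [7]. Place a grid of spacing $\lceil M^{1-2\kappa}\rceil$ in $[M,2M]$, starting at $M$. Suppose that $\|\Sigma_{0,N}(x^*)\|\le M^{1/2-\kappa}$ for some $N$ in this interval. By (6), the norm is at most $CM^{1/2-\kappa+\epsilon}$ at the preceding grid point. By Lemma 1(a), the probability that such a grid point exists is at most $CM^{2\kappa-3(\kappa-\epsilon)}$, which is summable over the blocks.

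Together with $\|y_N\|\le C\omega_N$, this gives $\|y_N\|=N^{-1/2+o(1)}$ almost surely, and (24) follows. Finally, (24) and (26) give (25). □

**Remark 1** The first relation in (24) says that $x_k$ has the same first-order error as the exact solution of the sample average problem of size $N_k$. The method achieves this with one gradient step per sample size and with no tuning of $\mu$ against $N$.

**Remark 2** The proofs of Theorems 2 and 3 in [14] use the sample size rule only through $N_k\to\infty$. Suppose that $\nabla h$ has full rank everywhere and that $x^*$ is the only KKT point. Those proofs then show that almost every bounded run of the monotone method belongs to the event in Theorem 1.

For the unmodified method, we verify both conditions of Theorem 1 after a warm start. One may think of $x_0$ as an accurate local minimizer of the first penalty function.

**Theorem 2** *Suppose that Assumptions 1–4 hold and that $B$ is sufficiently small. There are constants $K_0,c>0$ with the following property. Let $K_0\sqrt{N_0}\le\mu_0\le N_0^{2/3}$. Outside an event of probability $O(N_0^{-c})$, every run of the unmodified Algorithm 1 in which $x_0\in B$ is an outer iterate increases the sample size in every iteration, converges to $x^*$ and satisfies (23)–(25).*

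*Proof* Run the monotone method from the same data, and take $M_0=N_0$. W.h.p. all iterations $k\ge1$ are regular, as in the previous proof. If $N_k\ge4N_0$, Lemma 7 gives $\mu_k\ge(N_k/4)^{1/2+\delta-\kappa}$. If $N_k<4N_0$, then $\mu_k\ge\mu_0\ge K_0\sqrt{N_k}/2$. So for large $N_0$ the latter bound holds for all $k$. In particular $\mu_k\to\infty$ and $x_k\to x^*$, and Theorem 1 applies.

By Lemma 4(a) and (7), for a sufficiently large $K_0$,
$$dm_k\le\frac{C}{\mu_k}\le\frac{2C}{K_0\sqrt{N_k}}<\frac{\sigma}{2\sqrt{N_k}}\le e(x_k;N_k).$$
For $k=0$, the same inequalities follow from (4) and (13). Hence the unmodified method uses rule (5) in every iteration, and the two runs coincide. □

## 4 Comparison with the heuristic scheme

The experiments in [14] compare Step 4 with the schedule $N_{k+1}=\lceil1.1N_k\rceil$, keeping the penalty rule. Geometric growth is efficient for linearly convergent recursions [16]. In the present setting, however, it perturbs the gradient so strongly that test (4) keeps the penalty parameter small.

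**Theorem 3** *Suppose that Assumptions 1–4 hold and that the sample size is always updated by $N_{k+1}=\lceil1.1N_k\rceil$. Almost surely, for every $\gamma>0$, all but finitely many outer iterates satisfy*
$$\|x_k-x^*\|\ge FEV_k^{-1/4-\gamma}.$$

*Proof* We may assume that $\gamma<1/8$ and that there are infinitely many outer iterates, so that $\mu_k\to\infty$. Only those in $B$ matter. Almost surely, (6) holds for some $M_0$.

Apply (10) with $j=N_k-N_{k-1}$, which is comparable to $N_k$. If $x_k\in B$ is an outer iterate, then $\Sigma_{N_{k-1},N_k}(x_k)$ lies in a ball with an $\mathcal F_{k-1}$-measurable centre and radius $C(N_k/\mu_k^2+N_k^{1/2+\epsilon}/\mu_k)$. When $\mu_k>N_k^{1/4+\gamma/2}$, Lemma 1(a) bounds the conditional probability of this event by
$$C\big(\sqrt{N_k}/\mu_k^2+N_k^\epsilon/\mu_k\big)^m\le CN_k^{-\gamma}.$$
These bounds are summable. By the Borel–Cantelli lemma, all late outer iterates in $B$ have $\mu_k\le N_k^{1/4+\gamma/2}$.

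At these iterates $r_k\to0$ and, by (13), $x_k\to x^*$. Thus $2\mu_kh_{N_k}(x_k)\to\lambda^*$, and
$$cN_k^{-1/4-\gamma/2}\le\|h_{N_k}(x_k)\|\le C\|x_k-x^*\|+\omega_{N_k}.$$
The claim follows because $FEV_k\ge N_k$. □

Thus the outer iterates of the heuristic need at least $\tau^{-4+o(1)}$ evaluations for accuracy $\tau$. On the runs covered by Theorem 1, the adaptive rule is cheaper by a factor of at least $\tau^{-4/(5m+2)+o(1)}$. This agrees with the ordering observed in [14]. Those experiments used BFGS directions and a scalar random variable, so they lie outside our assumptions.

## 5 Conclusions

Under Assumptions 1–4, on runs that approach the solution with an eventually increasing sample size, the two adaptive rules produce $\mu_k=N_k^{1/2+2/(5m+2)+o(1)}$. The exponent depends on neither the number of variables nor the parameters of the algorithm. It is set by the rare iterations in which the new samples almost cancel the gradient. These iterations lift the penalty parameter above $\sqrt{N_k}$, which removes the penalty bias to first order and determines the cost.

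Three cases remain open. After an arbitrary start, the unmodified method may decrease the sample size and then reuse samples, to which our probability estimates do not apply. For $m\le2$ we have $\delta>1/8$, and our bound on the tangential gradient no longer lies below the threshold of the penalty test. Finally, quasi-Newton directions mix the tangential and normal components that Lemma 4 keeps apart.
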